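# A Short Proof of the Sensitivity Estimates for Complementarity-Constrained Programs with a Regular Branch

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given of Izmailov's sensitivity theorem for smooth finite-dimensional programs with complementarity constraints. The perturbations are assumed to preserve the complementarity structure, and one branch of the feasible set is assumed to satisfy the Mangasarian–Fromovitz condition. The Lipschitz estimate for solutions under the first-order sufficient condition, the square-root estimate under the second-order one, and the lower bounds for the minimum value all follow from one growth inequality. The proof uses only compactness, Taylor's formula, and the classical implicit function theorem. The same inequality yields Izmailov's estimates for general mathematical programs that satisfy a sufficient optimality condition but need not satisfy a constraint qualification.

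## 1. INTRODUCTION

Mathematical programs with complementarity constraints (MPCCs) arise when a decision must be compatible with an equilibrium or with the optimality conditions of a lower-level problem; see [1, 2]. Their constraints violate the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible point, so classical perturbation theory does not apply to them directly.

Izmailov [3, Theorems 6–8] showed that the usual estimates survive if the perturbations preserve the complementarity structure and just one branch of the feasible set satisfies the MFCQ at the solution. A perturbation of size $\varepsilon$ then moves the solutions by $O(\varepsilon)$ under a first-order sufficient condition, and by $O(\varepsilon^{1/2})$ under a second-order one. In both cases, the minimum value changes by $O(\varepsilon)$. We take this to be the main theorem of [3]. There it is deduced from estimates for general abnormal problems [3, Theorems 1–3], whose proofs rest partly on [4]; see also [5]. Later stability results for broader classes of problems use other hypotheses: the absence of nonzero abnormal multipliers in [6], and sufficient conditions for metric subregularity, treated by generalized differentiation, in [7].

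We prove the theorem, under its original hypotheses, by bounding the objective function from below at all nearby feasible points of all nearby problems at once. One argument by contradiction handles both sufficient conditions and gives both the solution estimate and the lower bound for the minimum value. The proof consists of Lemmas 1 and 2 and the short verification in Section 4. Section 5, which is not needed for the main theorem, recovers the general estimates of [3] from the same lemmas.

The techniques are classical. Normalizing a sequence that violates a growth condition is the standard way to prove sufficiency of optimality conditions [8], and deriving stability from growth is also standard [9, 10]. Our inequality is a parametric form of exact penalization, whose connections with second-order conditions and with lower bounds for the minimum value are found in [11] and [12], respectively. Its quadratic version is closely related to the essential local minimizers of second order studied in [13, 14]. The contribution of this paper is the shorter route to the theorem of [3].

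## 2. TWO LEMMAS ON PERTURBED OPTIMIZATION PROBLEMS

Consider the mathematical program

$$f(\sigma,x)\to\min,\qquad x\in D(\sigma)=\{x\in\mathbb R^n\mid F(\sigma,x)=0,\ g(\sigma,x)\le0\},\tag{2.1}$$

where $\sigma\in\mathbb R^s$ is a parameter and $F$ and $g$ have finitely many components. Let $\bar x$ be a local solution for $\sigma=\bar\sigma$. After translations, we may assume that

$$\bar\sigma=0,\qquad \bar x=0,\qquad f(0,0)=0.$$

Throughout, the data are continuously differentiable near $(0,0)$. In statements involving second derivatives, they are also twice differentiable at $(0,0)$. The subscripts $x$ and $\sigma$ denote partial derivatives at this point.

Let $B$ be a closed ball centered at $0$. As in [3], its radius is fixed but as small as required; in particular, $0$ minimizes $f(0,\cdot)$ on $D(0)\cap B$. Put

$$\omega(\sigma)=\inf_{x\in D(\sigma)\cap B}f(\sigma,x),\qquad S(\sigma)=\{x\in D(\sigma)\cap B\mid f(\sigma,x)=\omega(\sigma)\}.$$

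Thus, $\omega(0)=0$. The Lagrangian and the set of multipliers are

$$L=f+\langle\lambda,F\rangle+\langle\mu,g\rangle,\qquad \mathcal M=\{(\lambda,\mu)\mid L_x(\lambda,\mu)=0,\ \mu\ge0,\ \langle\mu,g(0,0)\rangle=0\}.$$

### 2.1. An Upper Bound for the Minimum Value

The first lemma is the standard fact stated as Theorem 1 in [3].

**Lemma 1.** *Let $p\in(0,1]$. Suppose that, for all small $\sigma$, there are points $y(\sigma)\in D(\sigma)$ with $|y(\sigma)|=O(|\sigma|^p)$. Then $S(\sigma)\ne\varnothing$ for small $\sigma$ and, as $\sigma\to0$,*

$$\omega(\sigma)\le O(|\sigma|^p),\qquad \omega(\sigma)\to0,\qquad \sup_{x\in S(\sigma)}\operatorname{dist}(x,S(0))\to0.$$

**Proof.** For small $\sigma$, the compact set $D(\sigma)\cap B$ contains $y(\sigma)$. Hence, $S(\sigma)\neq\varnothing$ and $\omega(\sigma)\le f(\sigma,y(\sigma))=O(|\sigma|^p)$. If $\sigma^k\to0$ and $x^k\in S(\sigma^k)$, then a subsequence of $\{x^k\}$ converges to some $x\in D(0)\cap B$. Along it, $0\le f(0,x)=\lim\omega(\sigma^k)\le0$, so $x\in S(0)$. Since the sequences were arbitrary, both limit relations follow. ∎

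### 2.2. The Growth Inequality

We measure perturbations by a real-valued function $\rho$ such that $\rho(\sigma)\ge|\sigma|$. For the main theorem, $\rho(\sigma)=|\sigma|$.

Call a unit vector $\xi$ a *limit direction* if $\langle f_x,\xi\rangle\le0$ and there are sequences with

$$x^k\in D(\sigma^k),\qquad 0<t_k=|x^k|\to0,\qquad x^k/t_k\to\xi,\qquad \rho(\sigma^k)=o(t_k).\tag{2.2}$$

Relations (2.2) give $(\sigma^k,x^k)/t_k\to(0,\xi)$. Therefore, every differentiable function $\varphi$ with $\varphi(0,0)=0$ satisfies

$$\varphi(\sigma^k,x^k)/t_k\to\langle\varphi_x,\xi\rangle.\tag{2.3}$$

**Lemma 2.** *Suppose that either*

(i) *$q=1$ and there are no limit directions, or*

(ii) *$q=2$ and, for every limit direction $\xi$, there is $(\lambda,\mu)\in\mathcal M$ with $L_{xx}(\lambda,\mu)[\xi,\xi]>0$.*

*Then there is $c>0$ such that*

$$f(\sigma,x)+c\rho(\sigma)\ge|x|^q/c\qquad\text{whenever } x\in D(\sigma),\ |x|\le1/c,\ |\sigma|\le1/c.\tag{2.4}$$

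**Proof.** Otherwise, (2.4) fails for each $c=k=1,2,\dots$. This gives $\sigma^k\to0$ and $x^k\in D(\sigma^k)$ with $t_k=|x^k|\le1/k$ and

$$f(\sigma^k,x^k)+k\rho(\sigma^k)<t_k^q/k.\tag{2.5}$$

Let $M$ be a local Lipschitz constant of $f$. For large $k$, we have $f(\sigma^k,x^k)\ge-M(\rho(\sigma^k)+t_k)$, and so

$$(k-M)\rho(\sigma^k)<(M+1)t_k.$$

Thus, $t_k>0$ for large $k$ and $\rho(\sigma^k)=o(t_k)$. Pass to a subsequence along which $x^k/t_k\to\xi$. Dividing (2.5) by $t_k$ and using (2.3), we get $\langle f_x,\xi\rangle\le0$. Hence, $\xi$ is a limit direction, which is impossible in case (i).

In case (ii), take the multiplier corresponding to $\xi$ and put $\ell(\sigma,x)=L(\sigma,x,\lambda,\mu)$. This function is locally Lipschitz, and $\ell\le f$ at feasible points. Therefore, for large $k$,

$$\ell(0,x^k)\le\ell(\sigma^k,x^k)+k|\sigma^k|\le f(\sigma^k,x^k)+k\rho(\sigma^k)<t_k^2/k.$$

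But $\ell(0,0)=0$ and $\ell_x=0$, so $\ell(0,x^k)/t_k^2\to\frac12\ell_{xx}[\xi,\xi]>0$, a contradiction. ∎

The constant $c$ does not depend on $B$. If the radius of $B$ is at most $1/c$, then (2.4) immediately gives, for $|\sigma|\le1/c$,

$$\omega(\sigma)\ge-c\rho(\sigma),\qquad |x|^q\le c\,\omega(\sigma)+c^2\rho(\sigma)\quad\forall x\in S(\sigma).\tag{2.6}$$

## 3. COMPLEMENTARITY CONSTRAINTS, SUFFICIENT CONDITIONS, AND BRANCHES

The perturbed MPCC is the problem of minimizing $f(\sigma,\cdot)$ over

$$D(\sigma)=\{x\in\mathbb R^n\mid G(\sigma,x)\ge0,\ H(\sigma,x)\ge0,\ \langle G(\sigma,x),H(\sigma,x)\rangle=0\},\tag{3.1}$$

where $G$ and $H$ take values in $\mathbb R^m$. The constraints say that $\min\{G_i,H_i\}=0$ for each $i$. This is problem (2.1) with $F=\langle G,H\rangle$ and $g=(-G,-H)$, and $L$ and $\mathcal M$ are understood accordingly. Put

$$I_G=\{i\mid G_i(0,0)=0\},\qquad I_H=\{i\mid H_i(0,0)=0\},\qquad I_0=I_G\cap I_H.$$

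Let $C_B$ be the cone of all $\xi\in\mathbb R^n$ such that $\langle f_x,\xi\rangle\le0$ and

$$\begin{gathered}(G_x\xi)_i=0,\quad i\in I_G\setminus I_H,\qquad (H_x\xi)_i=0,\quad i\in I_H\setminus I_G,\\ \min\{(G_x\xi)_i,(H_x\xi)_i\}=0,\quad i\in I_0.\end{gathered}\tag{3.2}$$

In [3], this cone is written as $BD\cap C$. The *first-order sufficient condition* (MPCC-FOSC) is

$$C_B=\{0\},\tag{3.3}$$

and the *second-order sufficient condition* (MPCC-SOSC) is

$$\forall\xi\in C_B\setminus\{0\}\quad\exists(\lambda,\mu)\in\mathcal M:\quad L_{xx}(\lambda,\mu)[\xi,\xi]>0.\tag{3.4}$$

These are conditions (6.7) and (6.5) of [3]. The multiplier in (3.4) may depend on $\xi$.

Given a partition $I_0=I_1\cup I_2$, set $(E_i,P_i)=(G_i,H_i)$ for $i\in(I_G\setminus I_H)\cup I_1$ and $(E_i,P_i)=(H_i,G_i)$ for all other $i$. Then $E(0,0)=0$, while $P_i(0,0)$ is zero for $i\in I_0$ and positive otherwise. The corresponding *branch* is defined by $E=0$ and $P_i\ge0$, $i\in I_0$. It is *regular* if it satisfies the MFCQ:

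$$\operatorname{rank}E_x=m,\qquad \exists\bar\xi:\quad E_x\bar\xi=0,\quad (P_x\bar\xi)_i>0\ \ \forall i\in I_0.\tag{3.5}$$

The existence of such a branch is the common hypothesis of Theorems 6–8 in [3].

## 4. SENSITIVITY ANALYSIS WHEN ONE BRANCH IS REGULAR

Assertion (a) below is Theorem 6 of [3]. Assertion (c) gives Theorem 7 for $q=1$ and Theorem 8 for $q=2$.

**Theorem 1.** *Let $0$ be a local solution of the unperturbed MPCC, and let $B$ be sufficiently small. The following assertions hold as $\sigma\to0$.*

(a) *If some branch is regular, then $S(\sigma)\ne\varnothing$, the function $\omega$ is continuous at $0$, and*

$$\omega(\sigma)\le O(|\sigma|),\qquad \sup_{x\in S(\sigma)}\operatorname{dist}(x,S(0))\to0.$$

*If, in addition, the local solution $0$ is strict, then $\sup_{x\in S(\sigma)}|x|\to0$.*

(b) *Suppose that $q=1$ and* (3.3) *holds, or that $q=2$ and* (3.4) *holds. Then, whether or not a regular branch exists,* (2.4) *and* (2.6) *hold with $\rho(\sigma)=|\sigma|$.*

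(c) *If some branch is regular and the hypothesis of* (b) *holds, then*

$$\sup_{x\in S(\sigma)}|x|=O(|\sigma|^{1/q}),\qquad |\omega(\sigma)|=O(|\sigma|).$$

**Proof.** (a) Let $R$ be a right inverse of $E_x$, and consider the equation

$$E(\sigma,t\bar\xi+Ru)=0,\qquad t\in\mathbb R,\quad u\in\mathbb R^m.$$

At the origin, the derivative of its left-hand side in $u$ is the identity, and that in $t$ is zero. The implicit function theorem gives a $C^1$ solution $u(\sigma,t)$ with $u(0,0)=0$ and $\frac{\partial u}{\partial t}(0,0)=0$. Put $X(\sigma,t)=t\bar\xi+Ru(\sigma,t)$. For $i\in I_0$, we have

$$P_i(\sigma,X(\sigma,t))=a_it+\langle b_i,\sigma\rangle+o(|t|+|\sigma|),$$

where $a_i=(P_x\bar\xi)_i>0$ and $b_i\in\mathbb R^s$. Fix $\theta>0$ with $\theta a_i>|b_i|$ for all $i\in I_0$, and let $y(\sigma)=X(\sigma,\theta|\sigma|)$. For small $\sigma$, these $P_i$ are nonnegative at $(\sigma,y(\sigma))$, the other $P_i$ are positive by continuity, and $E=0$. Thus, $y(\sigma)\in D(\sigma)$ and $|y(\sigma)|=O(|\sigma|)$, so Lemma 1 applies with $p=1$. For a strict local solution, $S(0)=\{0\}$.

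(b) By Lemma 2, it suffices to show that every limit direction $\xi$ satisfies (3.2). Take sequences as in (2.2), so that

$$\min\{G_i(\sigma^k,x^k),H_i(\sigma^k,x^k)\}=0.$$

For $i\in I_0$, divide this equality by $t_k$ and apply (2.3). For $i\in I_G\setminus I_H$, the second entry is positive for large $k$. Hence, the first vanishes, and (2.3) gives $(G_x\xi)_i=0$. The case $i\in I_H\setminus I_G$ is symmetric.

(c) Combine (2.6) with the upper bound $\omega(\sigma)\le O(|\sigma|)$ from (a). ∎

The existence of $y(\sigma)$ is a special case of Robinson's stability theorem [15], which is invoked at this point in [3]. The direct construction above adapts the curve of Mangasarian and Fromovitz [16]. The exponent $1/2$ for $q=2$ is sharp; see [3, Example 2].

Let us indicate which steps of the original proof have been removed. In [3], the Lipschitz estimate is reached through the scalar equation $\langle G,H\rangle=0$, whose linearization loses the complementarity relations for $i\in I_0$. Recovering them takes a second-order expansion of the constraints, a closedness argument, and a comparison of $BD$ with a second-order cone $QD$. It also takes a second use of the regular branch, to solve an auxiliary linear system. Here, all of this is replaced by dividing $\min\{G_i,H_i\}=0$ by $t_k$. As a result, the case $q=1$ needs only $C^1$ data.

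The square-root estimate and its accompanying lower bound are obtained in [3] from a separate theorem, for whose proof the reader is sent to [4]. Here, they require only the last paragraph of the proof of Lemma 2. In neither case do we need to know beforehand that the perturbed solutions converge.

## 5. SENSITIVITY ANALYSIS FOR GENERAL ABNORMAL PROBLEMS

We return to problem (2.1). Let $A=\{i\mid g_i(0,0)=0\}$, and put

$$\Phi=(F,g_A),\qquad K=\{0\}\times\mathbb R_-^{|A|},\qquad N=K+\operatorname{im}\Phi_x.$$

Then $\Phi(0,0)=0$, and $\Phi(\sigma,x)\in K$ for $x\in D(\sigma)$. The convex cone $N$ is finitely generated and hence closed. In this notation, the critical cone and the second-order cone of [3] are

$$C=\{\xi\mid\Phi_x\xi\in K,\ \langle f_x,\xi\rangle\le0\},\qquad QD=\{\xi\mid\Phi_x\xi\in K,\ \Phi_{xx}[\xi,\xi]\in N\}.$$

We also set $d(\sigma)=\operatorname{dist}(-\Phi_\sigma\sigma,N)$. Since $0\in N$, we have $d(\sigma)=O(|\sigma|)$.

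**Theorem 2.** *Let $0$ be a local solution of* (2.1) *for $\sigma=0$, and let $B$ be sufficiently small. Then* (2.4) *and* (2.6) *hold*

(a) *with $q=1$ and $\rho(\sigma)=|\sigma|$ if $C=\{0\}$;*

(b) *with $q=1$ and $\rho(\sigma)=|\sigma|+d(\sigma)^{1/2}$ if $QD\cap C=\{0\}$;*

(c) *with $q=2$ and $\rho(\sigma)=|\sigma|$ if, for every $\xi\in C\setminus\{0\}$, there is $(\lambda,\mu)\in\mathcal M$ with $L_{xx}(\lambda,\mu)[\xi,\xi]>0$.*

**Proof.** By (2.3), every limit direction $\xi$ belongs to $C$. Thus, (a) and (c) follow from Lemma 2.

In case (b), the sequences in (2.2) satisfy $|\sigma^k|=o(t_k)$ and $d(\sigma^k)=o(t_k^2)$. By Taylor's formula,

$$\tfrac12t_k^2\,\Phi_{xx}[\xi,\xi]=\bigl(\Phi(\sigma^k,x^k)-\Phi_xx^k\bigr)+\bigl(-\Phi_\sigma\sigma^k\bigr)+o(t_k^2).$$

The first term on the right lies in $N$, and the second is within $o(t_k^2)$ of $N$. Since $N$ is a closed convex cone, division by $t_k^2$ gives $\Phi_{xx}[\xi,\xi]\in N$. The unit vector $\xi$ would therefore belong to $QD\cap C$. Hence, there are no limit directions, and Lemma 2 applies. ∎

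To obtain Theorems 2 and 3 of [3], suppose that $\sigma^k\to0$, $x^k\in S(\sigma^k)$, and $\omega(\sigma^k)\le O(|\sigma^k|^p)$ for some $p\in(0,1]$, and substitute into (2.6). Case (a) gives

$$|x^k|=O(|\sigma^k|^p),\qquad \omega(\sigma^k)\ge-O(|\sigma^k|),\tag{5.1}$$

which implies [3, Theorem 2(b)]. Case (b) gives

$$|x^k|=O(|\sigma^k|^{\min\{p,1/2\}}),\qquad \omega(\sigma^k)\ge-O(|\sigma^k|^{1/2}),$$

which implies [3, Theorem 2(a)]. The additional hypothesis of [3, Theorem 2(c)] is that, for large $k$, there is $u^k$ with $\Phi_xu^k-\Phi_\sigma\sigma^k\in K$. This means that $d(\sigma^k)=0$, so case (b) then gives (5.1), as required. Finally, case (c) gives

$$|x^k|=O\bigl(\max\{0,\omega(\sigma^k)\}^{1/2}+|\sigma^k|^{1/2}\bigr)=O(|\sigma^k|^{p/2}),\qquad \omega(\sigma^k)\ge-O(|\sigma^k|),$$

which implies [3, Theorem 3].

The following example shows why the form of the perturbation matters.

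**Example 1.** Let $n=m=1$, $f=-x$, $G=x-\sigma_1$, and $H=x-\sigma_2$. Then $C_B=\{0\}$, although $\mathcal M=\varnothing$ and neither branch is regular. The only feasible point is $x=\max\{\sigma_1,\sigma_2\}$, so $\omega(\sigma)\ge-|\sigma|$, in agreement with Theorem 1(b).

Now perturb the same base problem by imposing $x\ge0$ and $x^2=\sigma$, where $\sigma\in\mathbb R$. This destroys the structure (3.1). We have $QD=\{0\}$ and $d(\sigma)=|\sigma|$, while $S(\sigma)=\{\sigma^{1/2}\}$ and $\omega(\sigma)=-\sigma^{1/2}$ for small $\sigma>0$. Thus, the term $d(\sigma)^{1/2}$ in Theorem 2(b) cannot be omitted.
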